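\documentclass[reprint,amsmath,amssymb,aps,pre,onecolumn]{revtex4-2}
\usepackage{amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}
\title{On the critical bias for spontaneous recall in Restricted Boltzmann Machines with rectified hidden units}
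\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when a bias on the hidden units removes the spurious states of a Restricted Boltzmann Machine that stores $\alpha N$ random patterns on $N$ spins, so that Gibbs sampling recalls a pattern without a cue. For rectified Gaussian units with bias $-A\sqrt{\log N}$, at temperatures $2/3\le T\le 8/11$, we prove that there is a sharp threshold $A_{\rm c}(T)$. It is explicit and does not depend on $\alpha$. For $A>A_{\rm c}$, the sampler reaches a single stored pattern from every initial condition in polynomial time, and keeps it for an exponential time. For $0<A<A_{\rm c}$, there are spin-glass traps whose lifetime exceeds $\exp(N^{1/3})$. The same threshold holds for all $2/3\le T<1$ if the prior weight of the active state is $N^{-b}$ with $b\ge1/2$. We also prove, at every temperature and load, that no bias independent of $N$ removes the metastable state without recall, for truncated or for rectified Gaussian units. The finite critical bias found in a recent replica-symmetric study therefore does not survive the thermodynamic limit.
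\end{abstract}
\maketitle

\section{Introduction}

The Hopfield model~\cite{Hopfield} stores an extensive number of patterns, but it also has many states that nobody stored. Mixtures of a few patterns can be destabilized by raising the temperature~\cite{AGS1}. The spin-glass state cannot: according to replica theory it is present throughout the retrieval region~\cite{AGS2}. A network that receives a good cue can ignore these states. A generative model is sampled without a cue, and it can be trapped in them.

The Hopfield model is a Restricted Boltzmann Machine (RBM) with Gaussian hidden units, and other hidden priors give other phase diagrams~\cite{Barra}. Tubiana and Monasson~\cite{TM} found by the replica method that a threshold on rectified linear units makes the capacity arbitrarily large. Bonnaire, Catania, Decelle and Seoane~\cite{BCDS} extended this analysis to positive temperature and reported a stronger effect. From the replica-symmetric equations and from simulations, they concluded that the spin-glass phase vanishes beyond a finite critical bias, and that the sampler then finds a pattern by itself. We call this behavior \emph{spontaneous recall}.

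The rigorous results known to us do not decide whether it occurs. At extensive load they concern the neighborhood of the patterns~\cite{Newman,BGP} or equilibrium, for which the free energy of the Hopfield model was recently determined~\cite{Ali}. Rapid mixing has been established for certain RBMs with positive weights~\cite{FGY}, and threshold units have been used to create exponentially many fixed points when the hidden layer is small~\cite{KKL}. The closest results in method come from sparse inference, where both polynomial convergence of Markov chains~\cite{YWJ,CSZ} and free-energy wells~\cite{BWZ} have been proved. There the chain looks for one planted signal. Here $\alpha N$ equivalent memories compete, and the force that selects one of them vanishes as $N\to\infty$.

In this work we show that spontaneous recall from every initial condition is impossible at any fixed bias. For hidden priors with a sufficiently heavy silent state, and for $2/3\le T<1$, we show that it sets in at a bias of order $\sqrt{\log N}$, and we find the exact constant. Section~\ref{sec:model} gives the model and the statements. Sections~\ref{sec:above} and~\ref{sec:below} treat the two sides of the threshold, and Section~\ref{sec:fixed} treats a fixed bias. Auxiliary estimates are proved in the appendices.

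\section{Definition of the model}\label{sec:model}

Fix $\alpha>0$ and $T=1/\beta>0$, and put $P=\lfloor\alpha N\rfloor$. Let $\xi$ be an $N\times P$ matrix of independent uniform signs, with rows $\xi_i$ and columns $\xi^\mu$. The visible spins $s\in\{\pm1\}^N$ and hidden units $\tau\in[0,\infty)^P$ have joint law
\begin{equation}\label{eq:model}
\pi(s,d\tau)\propto e^{\beta s\cdot\xi\tau/\sqrt N}\prod_{\mu}p(d\tau_\mu),\qquad
p(d\tau)=\delta_0+\omega\,e^{-\beta(\tau^2/2+\theta\tau)}\mathbf 1_{\tau>0}\,d\tau .
\end{equation}
The hidden bias of Ref.~\cite{BCDS} is $\eta=-\theta$. This family contains both priors discussed there.
\begin{itemize}
\item The \emph{truncated} Gaussian has no atom at $0$. We denote this case by $\omega=\infty$.
\item The \emph{rectified} Gaussian is the law of $\max(0,\sqrt T Z-\theta)$, where $Z$ is standard normal. For $\theta\ge0$ it has $\omega\asymp e^{-\beta\theta^2/2}$.
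\end{itemize}
One sweep $s_t\to s_{t+1}$ of the Gibbs sampler draws $\tau$ given $s_t$, and then $s_{t+1}$ given $\tau$. The overlaps are $m_\mu(s)=\xi^\mu\cdot s/N$. Since $\tau\ge0$, recall means a positive overlap. ``With high probability'' (w.h.p.) refers to the patterns, as $N\to\infty$.

\subsection{The critical bias}

For $T<1$, define $m_*>0$ and $r_*>0$ by $m_*=\tanh(\beta m_*)$ and $\E\sech^2(r_*Z)=T$. Set
\begin{equation}
\sigma^2=1-T+r_*^2\,\E\sech^4(r_*Z),\qquad A_{\rm c}=\frac{2\sigma}{\sqrt3}.
\end{equation}
By Gaussian integration by parts, $\sigma^2$ is the variance of $\varphi(Z)$, where
\begin{equation}
\varphi(y)=y\tanh(r_*y)-r_*\sech^2(r_*y).
\end{equation}
The Gaussian Poincar\'e inequality, which is strict for $\tanh(r_*Z)$, gives $\sigma^2>2(1-T)$.

\begin{theorem}\label{thm:main}
Let $\theta=A\sqrt{\log N}$ and $\omega=N^{-b+o(1)}$, with $A,b>0$ fixed.

(i) Suppose that $2/3\le T<1$, $A>A_{\rm c}$ and $b>1/3$. For every $\varepsilon>0$ there are $c,C>0$ such that w.h.p.\ the following holds. From every initial configuration $s_0$, with probability at least $1-e^{-cN}$, there is a pattern $\mu$ such that
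\[
|m_\mu(s_t)-m_*|\le\varepsilon\quad\text{and}\quad\max_{\nu\ne\mu}|m_\nu(s_t)|\le\varepsilon
\qquad\text{for all }N^C\le t\le e^{cN}.
\]

(ii) Suppose that $0<T<1$, $A<A_{\rm c}$ and $b>A^2/(2A_{\rm c}^2)$. For every $0<\kappa<1-2A^2/(3A_{\rm c}^2)$ there is $c>0$ such that w.h.p.\ some initial configuration gives, with probability $1-o(1)$,
\[
\max_\mu m_\mu(s_t)\le N^{-c}\qquad\text{for all }t\le\exp(N^\kappa).
\]
\end{theorem}

In case (i), each of the $P$ patterns is stable (Lemma~\ref{lem:stable}). In case (ii), one can always take $\kappa>1/3$.

\begin{corollary}
The threshold $A_{\rm c}$ is sharp for $2/3\le T<1$ and $b\ge1/2$. It is sharp for rectified Gaussian units when $2/3\le T\le8/11$.
\end{corollary}

\begin{proof}
The first claim is immediate. Rectified units have $b=\beta A^2/2$. If $T\le8/11$, then $\beta A_{\rm c}^2>\frac83(\beta-1)\ge1$, so $b>A^2/(2A_{\rm c}^2)$ for every $A$. For $A>A_{\rm c}$ this also gives $b>1/3$.
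\end{proof}

\begin{theorem}\label{thm:fixed}
Fix $T>0$, $\theta\in\mathbb R$ and $\omega\in(0,\infty]$. For every $\varepsilon>0$ there is $c>0$ such that w.h.p.\ some initial configuration gives $\max_\mu m_\mu(s_t)\le\varepsilon$ for all $t\le e^{cN}$, with probability at least $1-e^{-cN}$.
\end{theorem}

The following picture explains the value of $A_{\rm c}$. A mixture of $K$ patterns is stable only if the crosstalk among them exceeds the bias. The best choice of $K$ patterns out of $P$ gives a crosstalk of $\sigma\sqrt{2\log(N/K)}$ per unit, which favors small $K$. On the other hand, binary patterns destabilize a mixture with a curvature of order $1/K$, and this beats the random curvature $\sqrt{K/N}$ when $K\ll N^{1/3}$. The last traps therefore have $K\approx N^{1/3}$, and they vanish at $\theta=\sigma\sqrt{(4/3)\log N}$.

\subsection{The landscape of the hidden layer}

We use the variables $a=\beta\tau/\sqrt N$. Put $\gamma=\sqrt{(\log N)/N}$, $\lambda=\theta/\sqrt N$ and $\bar\omega=\omega T\sqrt N$, so that $\lambda=A\gamma$ in Theorem~\ref{thm:main}. Summing over the spins gives
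\begin{equation}
\pi(da)\propto e^{Nf(a)}\prod_\mu(\delta_0+\bar\omega\,da_\mu),\qquad
f(a)=G(a)-\frac T2|a|^2-\lambda\sum_\mu a_\mu,\qquad G(a)=\av{\log\cosh(x\cdot a)} .
\end{equation}
Here $x$ is a generic row, uniform on $\{\pm1\}^P$, and
\[
\av F=\frac1N\sum_iF(\xi_i),\qquad \DD F=\av F-\E F(x).
\]
We write $|\cdot|$ for the Euclidean norm, $a_S$ for the restriction of $a$ to a set $S$, and $v_S=\mathbf 1_S/\sqrt{|S|}$. Positive constants $c,C$ may change from line to line. W.h.p.\ $\|\xi\|\le C\sqrt N$~\cite{Vershynin}, and we assume this throughout. It implies $|\nabla G|\le C$ and $\|\nabla^2G\|\le C$.

Let $c_4(r)=-\E\tanh'''(rZ)=-r^{-1}\E[Z\tanh''(rZ)]$, which is positive. Replacing the signs by Gaussians one at a time changes the mean of a smooth function of $x\cdot a$ by $O(\sum_\mu a_\mu^4)$. Together with a Taylor expansion in $a_\mu$ and $a_\nu$, this gives, for bounded $|a|$ and $\mu\neq\nu$,
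\begin{subequations}\label{eq:pop}
\begin{align}
\E\sech^2(x\cdot a)&=\E\sech^2(|a|Z)+O(\|a\|_\infty^2),\label{eq:pop1}\\
\E\,x_\mu x_\nu\sech^2(x\cdot a)&=-a_\mu a_\nu\left[c_4(|a|)+O(\|a\|_\infty^2)\right],\label{eq:pop2}\\
\bar z_\mu:=\E\left[x_\mu\tanh(x\cdot a)-a_\mu\sech^2(x\cdot a)\right]&=\tfrac13a_\mu^3\left[c_4(|a|)+O(\|a\|_\infty^2)\right].\label{eq:pop3}
\end{align}
\end{subequations}

Fix a constant $R$. An \emph{observable of order $k$} is a function $F(x)=q(x)h(x\cdot a)$ of the following form: $h$ is $\tanh$ or $\sech^2$, $|a|\le R$, $q$ is a product of at most two factors $x\cdot v$ with $|v|\le1$, and all these vectors are supported in one set of $k$ coordinates. It is \emph{simple} if $q$ has at most one factor or equals $x_\mu x_\nu$.

\begin{lemma}\label{lem:unif}
Fix $R,\delta>0$. W.h.p.\ the following hold uniformly over observables of order $k\le P$, with $C$ independent of $\delta$.
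\begin{enumerate}
\item[(a)] $|\DD F|\le C(\gamma\sqrt k+\gamma^2k)$.
\item[(b)] If $F,F'$ are simple, share their $k$ coordinates, and differ only in their vectors $a,a'$, then $|\DD(F-F')|\le C\gamma\sqrt k\,(|a-a'|+1/N)\log N$.
\item[(c)] If $F$ is simple and $k\ge N^{1-\delta}$, then $|\DD F|\le C\sqrt\delta\,\gamma\sqrt k$.
\item[(d)] Let $N^{1/4}\le k\le N^{1-\delta}$. If $F$ is a linear combination of at most six observables on the same $k$ coordinates, with coefficients bounded by $R$, then
\[
|\DD F|\le\sqrt{2\Var(F)\,(k/N)\log(N/k)}+o(\gamma\sqrt k).
\]
\end{enumerate}
\end{lemma}

The next lemma turns a free-energy well into a trap for the sampler.

\begin{lemma}\label{lem:bottle}
In the setting of either theorem, let $\rho\ge N^{-1/4}$. Let $\Phi$ be a $1$-Lipschitz function of $a$ such that $\Phi(a)\le\rho$ implies $\|a\|_\infty\le2\rho$. Put $\cU=\{\Phi<\rho/2\}$ and $\cV=\{\rho/2\le\Phi\le\rho\}$. For every $n\ge1$ there is an initial configuration for which
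\[
\Prob\Big(\max_{t\le n}\max_\mu m_\mu(s_t)>3T\rho\Big)\le n^2N^C\,\frac{\pi(\cV)}{\pi(\cU)} .
\]
\end{lemma}

The proofs are in Appendices~\ref{app:unif} and~\ref{app:bottle}.

\section{Above the critical bias: recall from every initial condition}\label{sec:above}

In this section we assume the hypotheses of Theorem~\ref{thm:main}(i). We first describe the retrieval states. Let $k_N=\lceil N/\sqrt{\log N}\rceil$, and let $\|\cdot\|_*$ be the Euclidean norm of the $k_N$ entries of largest modulus. Define
\begin{align*}
\cR_\mu&=\{s:\|m(s)-m_*e_\mu\|_*\le\varepsilon\},\\
\cA_\mu&=\{a:|a-\beta m_*e_\mu-v|\le\varepsilon^2\text{ for some $k_N$-sparse $v$ with }|v|\le\beta\varepsilon\}.
\end{align*}

\begin{lemma}\label{lem:stable}
For small $\varepsilon$ there is $c>0$ such that w.h.p., for every $\mu$, we have $\pi(\cR_\mu\,|\,a)\ge1-e^{-cN}$ for all $a\in\cA_\mu$, and $\pi(\cA_\mu\,|\,s)\ge1-e^{-cN}$ for all $s\in\cR_\mu$.
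\end{lemma}

This is proved in Appendix~\ref{app:stable}. It remains to show that the sampler hits $\cR=\bigcup_\mu\cR_\mu$ in polynomial time.

\subsection{Reduction to stalled configurations}

Fix a small $\delta\in(0,1/12)$ with $b>1/3+4\delta$, and a large constant $C_1\ge b+6$. Put
\[
t_0=\gamma\log N,\qquad n_0=N^{2/3-4\delta}.
\]
A \emph{move} from $a$ is a segment $a+ud$, $0\le u\le t\le1$, in $[0,\infty)^P$ of one of two kinds. Either $d\in\{\pm e_\mu,\,e_\mu-e_\nu\}$ and the support does not change, or $d=e_\mu$ and $a_\mu=0$. We call $a$ \emph{mobile} if some move satisfies
\begin{equation}\label{eq:mobile}
\min_{u\le t}N[f(a+ud)-f(a)]\ge-C_1\log N,\qquad\int_0^te^{N[f(a+ud)-f(a)]}du\ge N^{b+3}.
\end{equation}
A unit $\mu$ is \emph{idle} if $0<a_\mu\le2t_0$ and $f(a-ue_\mu)\ge f(a)$ for all $u\in[0,a_\mu]$. We call $a$ \emph{crowded} if it has more than $n_0$ idle units, and \emph{stalled} if it is neither mobile nor crowded.

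\begin{proposition}\label{prop:stalled}
For suitable $\delta$ and $C_1$, w.h.p.\ $\min_\mu|a-\beta m_*e_\mu|=o(1)$ uniformly over stalled $a$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We use a path argument in the spirit of Ref.~\cite{YWJ}. Let $w(s)$ vanish on $\cR$. Set $\psi(a)=\E_\pi[w\,|\,a]$, $V(a)=\Var_\pi(w\,|\,a)$ and $\cE=\int V\,d\pi$. The transition kernel $\mathsf M$ of one sweep is reversible and positive semidefinite, and
\[
\cE=\langle w,(1-\mathsf M)w\rangle_\pi,\qquad\|w\|_\pi^2=\|\psi\|_\pi^2+\cE .
\]
Since $\partial_\mu\psi=\Cov_\pi(w,\xi^\mu\cdot s\,|\,a)$, we have $|\partial_\mu\psi|^2\le NV$.

Along a move, $\psi(a)^2\le2\psi(a+ud)^2+8N\int_0^tV(a+u'd)\,du'$. For mobile $a$, average over $u$ with weight $e^{Nf(a+ud)}$ and use~\eqref{eq:mobile}:
\[
e^{Nf(a)}\psi(a)^2\le\int_0^t\left[e^{Nf}\left(2N^{-b-3}\psi^2+8N^{1+C_1}V\right)\right](a+ud)\,du .
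\]
Integrate against $\prod_\mu(\delta_0+\bar\omega\,da_\mu)$, one direction at a time. Translations that keep the support preserve this measure. For moves of the second kind, the change of variables $(a,u)\mapsto a+ue_\mu$ costs a factor $1/\bar\omega\le N^b$. There are $O(N^2)$ directions, so
\[
\int_{\rm mobile}\psi^2d\pi\le o(1)\|\psi\|_\pi^2+N^C\cE .
\]
If $\mu$ is idle, then
\[
e^{Nf(a)}\psi(a)^2\le2[e^{Nf}\psi^2](a-a_\mu e_\mu)+2N\int_0^{a_\mu}[e^{Nf}V](a-ue_\mu)\,du .
\]
Summing over idle units and integrating gives
\[
n_0\int_{\rm crowded}\psi^2d\pi\le4P\bar\omega t_0\|\psi\|_\pi^2+2NP\cE,
\]
and $P\bar\omega t_0=N^{1-b+o(1)}=o(n_0)$. Finally, if $a$ is stalled, Proposition~\ref{prop:stalled} and Lemma~\ref{lem:stable} give $\pi(\cR\,|\,a)\ge1/2$, whence $\psi(a)^2\le2V(a)$.

Adding the three bounds gives $\|w\|_\pi^2\le N^C\cE$. The kernel killed on $\cR$ thus has norm at most $1-N^{-C}$. The probability of avoiding $\cR$ for $t$ sweeps is therefore at most $\pi(s_0)^{-1/2}(1-N^{-C})^t$. The unnormalized weight of every $s$ in~\eqref{eq:model} lies between $1$ and $e^{CN}$, so $\pi(s_0)\ge e^{-CN}$. Take $t=N^{C+2}$, and apply Lemma~\ref{lem:stable} at each sweep after the hitting time.
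\end{proof}

\subsection{Stalled configurations are memories}

The hypothesis $T\ge2/3$ enters only through the following inequality.

\begin{lemma}\label{lem:riccati}
Let $X$ be a symmetric random variable. Put $y(t)=t^{-1}\E\tanh(X+t)$ and $y(0)=\E\sech^2X$. If $y(u)=T\ge2/3$ for some $u>0$, then $y>T$ on $[0,u)$ and $\E\sech^2(X+u)<T$.
\end{lemma}

\begin{proof}
By symmetry $ty(t)=\E W$, where $W=\sinh2t/(\cosh2t+\cosh2X)$. We have $\partial_tW=2W\coth2t-2W^2$. Jensen's inequality and the bound $2t\coth2t<1+4t^2/3$ give $y'<2ty\,(2/3-y)$ for $t>0$. So $y'<0$ wherever $y\ge2/3$, which proves the first claim. The second follows from $\E\sech^2(X+u)=y(u)+uy'(u)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stalled}]
We work on the event of Lemma~\ref{lem:unif}. Suppose that along a subsequence there are stalled configurations $a$ that stay a fixed distance away from all the points $\beta m_*e_\mu$. Let $S$ be the set of non-idle units in the support of $a$, and let $K=|S|$. Label them so that $a_1\ge\dots\ge a_K$. The idle part of $a$ has norm at most $2t_0\sqrt{n_0}=N^{-1/6-2\delta+o(1)}$. Put $\varepsilon_0=(A-A_{\rm c})/2$.

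\emph{Step 1: local conditions.} Since $|\partial_\mu G|\le1$, a configuration with a coordinate above $2\beta+1$ is mobile. Hence the first four derivatives of $f$ are bounded along every move from $a$. It follows that no move raises $Nf$ by $L=(b+6)\log N$ without first lowering it by more than $C_1\log N$. We draw three consequences, with constants independent of $\delta$ and $C_1$.

First, a move of length $O(\gamma)$ shows that
\begin{equation}\label{eq:first}
|\partial_\mu f(a)|\le C\gamma\qquad\text{if }a_\mu\ge C\gamma .
\end{equation}

Second, let $a_\mu>0$, and let $d=e_\mu$, or $d=e_\mu-e_\nu$ with $a_\nu\ge a_\mu$. Then
\begin{equation}\label{eq:second}
\partial_d^2f(a)\le C(\gamma+\gamma^2/a_\mu^2).
\end{equation}
To see this, put $\Gamma(u)=N[f(a+ud)-f(a)]$ and $\ell=\min(\sqrt\gamma,a_\mu/2)$. Then $\Gamma(u)+\Gamma(-u)\ge N(u^2\partial_d^2f-Cu^4)$. If~\eqref{eq:second} failed with a large constant, this sum would be nonnegative on $[0,\ell]$ and at least $2L$ at $\ell$. Until one of $\Gamma(\pm u)$ first reaches $L$, both are at least $-L$. So $a$ would be mobile.

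Third, the diagonal curvature $D=\partial_\mu^2f(a)=\av{\sech^2(x\cdot a)}-T$ does not depend on $\mu$. For each $\mu\in S$ there is $t_\mu\in[0,\min(a_\mu,2t_0)]$ with $\partial_\mu f(a-t_\mu e_\mu)\ge-L/(Nt_0)$. If $a_\mu\le2t_0$, this holds because $\mu$ is not idle. Otherwise it holds because lowering $a_\mu$ by $t_0$ does not make $a$ mobile. Both $L/(Nt_0)$ and $t_0^2$ are $o(\gamma)$, so $\partial_\mu f(a)\ge Dt_\mu-o(\gamma)$. In terms of the cavity field
\[
z_\mu=\av{x_\mu\tanh(x\cdot a)-a_\mu\sech^2(x\cdot a)}=\partial_\mu f+\lambda-Da_\mu,
\]
this reads
\begin{equation}\label{eq:cavity}
z_\mu\ge\lambda-o(\gamma)-D(a_\mu-t_\mu)\qquad(\mu\in S).
\end{equation}

Since $D\ge-T$, we get $\partial_\mu G\ge\lambda/2$ on $S$, and so $K\le C/\gamma^2$. By~\eqref{eq:first}, $Ta_\mu\le\partial_\mu G+C\gamma$ on $S$. Hence $|a|\le R$, for a constant $R$ independent of $\delta$ and $C_1$.

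Some unit therefore has $a_\mu+|\partial_\mu G|\le C/\sqrt N$, and thus $\partial_\mu f\ge-(A+1)\gamma$. If $D\ge c_0>0$, raising this unit by $t_0$ lowers $Nf$ by at most $C(\log N)/c_0$ and ends with a gain of order $\log^3N$. Choosing $C_1$ large, we may thus assume $D\le c_0$ for any prescribed $c_0\in(0,1-T)$. Take $M$ large and $c_0\le\varepsilon_0/M$. Using $D\le c_0$ when $a_\mu\le M\gamma$, and~\eqref{eq:second} when $a_\mu>M\gamma$, we obtain $Da_\mu\le\varepsilon_0\gamma$ whenever $a_\mu=o(1)$. Consequently
\begin{equation}\label{eq:zlow}
z_\mu\ge(A-\varepsilon_0-o(1))\gamma\qquad\text{if }\mu\in S\text{ and }a_\mu=o(1).
\end{equation}

\emph{Step 2: $K<N^{1-\delta}$.} For every vector $v$,
\begin{equation}\label{eq:stein}
v\cdot(z-\bar z)=\DD F_{v,a},\qquad F_{v,a}(x)=(x\cdot v)\tanh(x\cdot a)-(v\cdot a)\sech^2(x\cdot a).
\end{equation}
Put $k=\lceil K/\log N\rceil$ and $S'=\{k+1,\dots,K\}$, so that $a_\mu\le R/\sqrt k$ on $S'$. Suppose that $K\ge N^{1-\delta}$. Then $\bar z_\mu=o(\gamma)$ on $S'$, and~\eqref{eq:zlow} gives $v_{S'}\cdot(z-\bar z)\ge A_{\rm c}\gamma\sqrt K$. For small $\delta$ this contradicts Lemma~\ref{lem:unif}(c).

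We can now discard the idle units. By Lemma~\ref{lem:unif}(b), for a simple observable with $q$ supported in $S$,
\begin{equation}\label{eq:gas}
\DD[q\,h(x\cdot a)]=\DD[q\,h(x\cdot a_S)]+o(\gamma\sqrt K)+O(N^{-1/3-\delta}).
\end{equation}
By Lemma~\ref{lem:unif}(a), this is $O(\mathfrak e)$, where $\mathfrak e=\gamma\sqrt K+N^{-1/3-\delta}=o(1)$. In particular,
\begin{equation}\label{eq:znoise}
|(z-\bar z)_S|\le C\mathfrak e .
\end{equation}

\emph{Step 3: the macroscopic limit.} Pass to a subsequence on which $a_j\to u_j$ for each $j\ge1$, with $a_j$ read as $0$ for $j>K$, and $|a|^2\to u_0^2+\sum_{j\ge1}u_j^2$. Then $x\cdot a$ converges in law to $Y=u_0Z+\sum_{j\ge1}u_jx_j$, jointly with the $x_j$. Also $D\to D_\infty=\E\sech^2Y-T$.

Since $D\le c_0<1-T$, the variable $Y$ is not zero. So $a_1^2\ge c/K$, and~\eqref{eq:second} gives $D_\infty\le0$. If $D_\infty<0$, then~\eqref{eq:cavity} gives $z_\mu\ge|D|(a_\mu-2t_0)_+$. By~\eqref{eq:pop3} and~\eqref{eq:znoise}, the norm of $(z_\mu)_{j<\mu\le K}$ is at most $C(a_j^2+\mathfrak e)$. Since $t_0\sqrt K\to0$, letting $N\to\infty$ and then $j\to\infty$ gives $u_0=0$. Together with~\eqref{eq:first}, we have shown that
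\[
u_0D_\infty=0,\qquad\E\,x_j\tanh Y=Tu_j\quad(j\ge1).
\]

Suppose that $u_2>0$, and use Lemma~\ref{lem:riccati} with $X=Y-u_1x_1-u_2x_2$. Adding the equations for $j=1,2$ gives $y(u_1+u_2)=T$. If $u_1>u_2$, subtracting them gives $y(u_1-u_2)=T$. If $u_1=u_2$, then~\eqref{eq:second} with $d=e_2-e_1$ gives $y(0)\le T$. Both contradict the lemma, so $u_2=0$.

If $u_1>0$, the lemma with $X=u_0Z$ gives $D_\infty<0$. Then $u_0=0$ and $u_1=\beta m_*$, contrary to our choice of $a$. Hence $u_1=0$ and $D_\infty=0$, that is,
\[
\|a\|_\infty\to0,\qquad|a|\to r_* .
\]
Write $c_4=c_4(r_*)$. For $\mu\ne\nu$ in $S$ with $a_\nu\ge a_\mu$, Eqs.~\eqref{eq:second} and~\eqref{eq:pop2} now give
\begin{equation}\label{eq:pair}
D\le-(c_4-o(1))a_\mu a_\nu+\DD[x_\mu x_\nu\sech^2(x\cdot a)]+C(\gamma+\gamma^2/a_\mu^2).
\end{equation}

\emph{Step 4: $K>N^{1/3-\delta}$.} Suppose not. Since $a_2^2\ge c/K$, the quantities $\mathfrak e$, $\gamma$ and $\gamma^2/a_2^2$ are all $o(a_2^2)$. The pair $\{1,2\}$ in~\eqref{eq:pair} gives $D\le-(c_4-o(1))a_2^2$. By~\eqref{eq:cavity} and~\eqref{eq:pop3},
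\[
z_\mu-\bar z_\mu\ge\tfrac12c_4a_2^2a_\mu-Ct_0a_2^2\qquad(2\le\mu\le K).
\]
Hence $|(z-\bar z)_S|\ge ca_2^2$, which contradicts~\eqref{eq:znoise}.

\emph{Step 5: the crosstalk is too weak.} We claim that
\begin{equation}\label{eq:claim}
z_\mu-\bar z_\mu\ge(A-\varepsilon_0-o(1))\gamma\qquad(\mu\in S').
\end{equation}
If $a_\mu^3\le\gamma/\log N$, this follows from~\eqref{eq:zlow}. Otherwise $a_k^2\ge a_\mu^2\ge N^{-1/3-o(1)}$. Average~\eqref{eq:pair} over the pairs in $U=\{1,\dots,k\}$. By Lemma~\ref{lem:unif}(a), the averaged random term is
\[
\frac{\DD[((x\cdot v_U)^2-1)\sech^2(x\cdot a)]}{k-1}=O\Big(\frac{\gamma\sqrt{K+n_0}}k\Big)=O(N^{-1/2+o(1)}).
\]
The last term of~\eqref{eq:pair} obeys the same bound. So $D\le-(c_4-o(1))a_k^2$. Since $t_\mu=o(a_\mu)$, we get $-D(a_\mu-t_\mu)\ge\bar z_\mu$, and~\eqref{eq:cavity} gives~\eqref{eq:claim}.

Take $v=v_{S'}$. By Step 4, the errors in~\eqref{eq:gas} are $o(\gamma\sqrt K)$. Thus~\eqref{eq:stein} and~\eqref{eq:claim} give
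\[
\DD F_{v,a_S}\ge(A-\varepsilon_0-o(1))\gamma\sqrt K .
\]
The pair $(x\cdot v,\,x\cdot a_S)$ is asymptotically Gaussian, so
\[
\Var F_{v,a_S}=1-T+(v\cdot a)^2\,\E\sech^4(r_*Z)+o(1)\le\sigma^2+o(1).
\]
Moreover $\log(N/K)\le(2/3+\delta)\log N$. Lemma~\ref{lem:unif}(d) therefore forces $A-\varepsilon_0\le\sigma\sqrt{4/3+2\delta}$. This is false for small $\delta$, because $A-\varepsilon_0>A_{\rm c}$.
\end{proof}

\section{Below the critical bias: spin-glass traps}\label{sec:below}

We now prove Theorem~\ref{thm:main}(ii). Its hypotheses allow us to fix $\zeta$ with
\begin{equation}\label{eq:zeta}
\frac{A^2}{2\sigma^2}<\zeta<\min\Big\{\frac23,\ \frac{4b}3,\ \frac{2A^2}{3\sigma^2},\ 1-\kappa\Big\}.
\end{equation}
Put $K=\lfloor N^{1-\zeta}\rfloor$ and $\Lambda=\gamma\sqrt K=N^{-\zeta/2+o(1)}$. Then $N\Lambda^2=K\log N$, and $K\Lambda$ grows like a positive power of $N$.

\subsection{Choice of the patterns}

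For a set $S$ of size $K$, let $\varphi_S(x)=\varphi(x\cdot v_S)$ and $X_S=\DD\varphi_S$. We need a set with nearly maximal $X_S$ that does not single out any one pattern. It is constructed in Appendix~\ref{app:select}.

\begin{lemma}\label{lem:select}
Using auxiliary randomness, one can choose a set $S$ of size $K$ with the following properties. Below, $I$ ranges over sets of size $K$.
\begin{enumerate}
\item[(a)] W.h.p.\ $X_S\ge(\sigma\sqrt{2\zeta}-o(1))\Lambda$.
\item[(b)] If each $y_I\in\mathbb R^N$ depends only on the patterns in $I$, then $\Prob(\mu\notin S,\ \xi^\mu\cdot y_S>u|y_S|)\le e^{-u^2/2}$ for all $\mu$ and $u>0$.
\item[(c)] If each $y_{I,\mu}\in[-1,1]^N$ depends only on the patterns other than $\xi^\mu$, then w.h.p.\ $\xi^\mu\cdot y_{S,\mu}\le\sqrt N\log^2N$ for all $\mu\in S$.
\end{enumerate}
\end{lemma}

This choice saturates Lemma~\ref{lem:unif}(d), which leaves no room for any other large fluctuation. Let $k_0=\lceil K/\log N\rceil$ and $|J|\le k_0$. For any bounded combination $F$ of two observables supported in $S\cup J$, we claim that, uniformly,
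\begin{equation}\label{eq:orth}
|\DD F|\le C\Lambda\,|\Cov(F,\varphi_S)|+o(\Lambda).
\end{equation}
Indeed, subtract a multiple of $\varphi_S$ from $F$ to obtain $F^\perp$ uncorrelated with $\varphi_S$. Apply Lemma~\ref{lem:unif}(d) to $\varphi_S\pm tF^\perp$ and use Lemma~\ref{lem:select}(a). This gives $t|\DD F^\perp|\le(Ct^2+o(1))\Lambda$, and we let $t\to0$ slowly.

\subsection{Shape of the well}

Put
\[
a^0=r_*v_S,\qquad d_S=\DD\sech^2(x\cdot a^0)=O(\Lambda),\qquad\Delta=(X_S-A\Lambda)/r_* .
\]
The first inequality in~\eqref{eq:zeta} gives $c\Lambda\le\Delta\le C\Lambda$. Let $g(y)=\E\log\cosh(\sqrt yZ)$ and $H(a)=\DD\log\cosh(x\cdot a)$, and write $G(a)=g(|a|^2)+Q(a)+H(a)$. We have $2g'(y)=\E\sech^2(\sqrt yZ)$ and $4g''(y)=-c_4(\sqrt y)$. Hence~\eqref{eq:pop1} and~\eqref{eq:pop2} give $\|\nabla^2Q(a)\|\le C\|a\|_\infty^2$. Integrating from $0$ gives $|\nabla Q(a)|\le C\|a\|_\infty^2$. We split $f(a)=\Omega(|a|^2)+\tilde f(a)$, where
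\[
\Omega(y)=g(y)+\tfrac12(d_S+\Delta-T)y,\qquad
\tilde f(a)=Q(a)+H(a)-\tfrac12(d_S+\Delta)|a|^2-\lambda\sum_\mu a_\mu .
\]
Note that $\Omega'(r_*^2)=O(\Lambda)$, and that $-C\le\Omega''\le-c$ near $r_*^2$.

Let $Y=x\cdot v_S$ and $|v|=1$. Exchangeability of the coordinates in $S$ gives
\[
\E[x\cdot v\,|\,Y]=(v\cdot v_S)Y,\qquad\E[(x\cdot v)^2-1\,|\,Y]=\left((v\cdot v_S)^2+O(1/K)\right)(Y^2-1).
\]
The first identity and~\eqref{eq:orth} show that $\nabla_SH(a^0)=(X_S+r_*d_S)v_S+o(\Lambda)$. By the definition of $\Delta$,
\begin{equation}\label{eq:grad0}
|\nabla_S\tilde f(a^0)|=o(\Lambda).
\end{equation}
Fix a small $r>0$ and put $\rho=\sqrt{r\Lambda}$, so that $K^{-1/2}\ll\rho\ll1$. Let $|a-a^0|\le2r$ and $\|a\|_\infty\le2\rho$, with $a$ and $v$ supported in some $S\cup J$, $|J|\le k_0$. Replacing $a$ by $a^0$ changes the covariance in~\eqref{eq:orth} by $O(r)$. The second identity therefore gives
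\begin{align}
\nabla^2H(a)[v,v]&=d_S|v|^2+O(\Lambda)\left((v\cdot v_S)^2+r|v|^2\right),\label{eq:hessH}\\
\nabla^2\tilde f(a)[v,v]&=-\Delta|v|^2+O(\Lambda)\left((v\cdot v_S)^2+r|v|^2\right),\label{eq:hess}
\end{align}
with constants independent of $r$.

Let $\cC$ be the convex set of $a\ge0$ supported in $S$ with $|a-a^0|\le r$ and $\|a\|_\infty\le\rho$. Let $\hat a$ maximize $f$ on $\cC$. For $\mu\in S$, let $\hat a^{(\mu)}$ maximize $f$ on $\cC\cap\{a_\mu=0\}$. Ties are broken lexicographically. Write $\check a$ for any one of these points.

For $a=a^0+v\in\cC$, put $\varpi=|a|^2-r_*^2$, so that $2r_*\,v\cdot v_S=\varpi-|v|^2$. For small $r$, Eqs.~\eqref{eq:grad0} and~\eqref{eq:hess} give
\[
f(a)-f(a^0)\le C\Lambda|\varpi|-c\varpi^2-c\Lambda|v|^2+o(\Lambda)\le o(\Lambda)-c\Lambda|v|^2 .
\]
Deleting one coordinate of $a^0$ changes $f$ by $o(\Lambda)$. Hence $|\check a-a^0|=o(1)$, and so $|\nabla_S\tilde f(\check a)|=o(\Lambda)$. The coordinates of $\check a$ equal to $\rho$ have norm at most $2|\check a-a^0|=o(1)$. Those in $(0,\rho)$ satisfy $2\Omega'(|\check a|^2)\check a_\nu+\partial_\nu\tilde f(\check a)=0$. It follows that $\Omega'(|\check a|^2)=o(\Lambda)$.

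Now expand around $\check a$, with $\varpi=|\check a+v|^2-|\check a|^2$. We have $(v\cdot v_S)^2\le C\varpi^2+Cr^2|v|^2$. On the domain of~\eqref{eq:hess} we obtain
\begin{equation}\label{eq:growth}
-C\Lambda|v|^2-C\varpi^2\le f(\check a+v)-f(\check a)-\nabla f(\check a)\cdot v\le-c\Lambda|v|^2 .
\end{equation}

\emph{No pattern in $S$ dominates.} This is a cavity argument~\cite{MPV}. Apply~\eqref{eq:growth} with $\check a=\hat a^{(\mu)}$ and $v=\hat a-\hat a^{(\mu)}$. We have $f(\hat a)\ge f(\hat a^{(\mu)})$, and optimality gives $\partial_\nu f(\hat a^{(\mu)})v_\nu\le0$ for $\nu\ne\mu$. Hence
\[
c\Lambda\hat a_\mu^2\le\hat a_\mu\,\xi^\mu\cdot\tanh(\xi\hat a^{(\mu)})/N .
\]
For a given set $S$, the point $\hat a^{(\mu)}$ does not depend on $\xi^\mu$. Lemma~\ref{lem:select}(c) therefore gives $\|\hat a\|_\infty\le CK^{-1/2}\log^2N=o(\rho)$. So only the constraints $a_\mu\ge0$ can be active at $\hat a$:
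\begin{equation}\label{eq:kkt}
\partial_\mu f(\hat a)\le0\quad\text{for }\mu\in S,\text{ with equality if }\hat a_\mu>0 .
\end{equation}

\emph{Few patterns outside $S$ are excited.} For $\mu\notin S$, put $y_\mu=-\partial_\mu f(\hat a)=\lambda-\xi^\mu\cdot\tanh(\xi\hat a)/N$. For a small $\delta>0$, split $S^c$ into $\cB=\{y_\mu<\delta\lambda\}$ and its complement $\cG$. We have $|\tanh(\xi\hat a)|^2=(1-T+o(1))N$, and
\[
\frac{A^2}{2(1-T)}>\frac{A^2}{\sigma^2}>\frac{3\zeta}2 .
\]
By Lemma~\ref{lem:select}(b) and Markov's inequality, w.h.p.
\begin{equation}\label{eq:bad}
\min_{\mu\notin S}y_\mu\ge-C\gamma,\qquad|\cB|\le N^{1-3\zeta/2-\delta}.
\end{equation}
In particular $|\cB|=o(K)$ and $\gamma\sqrt{|\cB|}=o(\Lambda\rho)$.

\emph{Arbitrary supports.} Let $\vartheta=\gamma\rho\log^3N$. For every $v$ with $|v|\le\rho$ and $\hat a+v\ge0$, we claim that
\begin{equation}\label{eq:growth2}
-C\Lambda|v|^2-C\varpi^2-\vartheta\|v_{S^c}\|_1\le f(\hat a+v)-f(\hat a)-\nabla f(\hat a)\cdot v\le-c\Lambda|v|^2+\vartheta\|v_{S^c}\|_1 .
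\end{equation}
Only the expansion of $H$ used sparsity. As in compressed sensing~\cite{CRT}, sort $v_{S^c}$ in decreasing order and cut it into blocks of sizes $k_0,k_0,2k_0,4k_0,\dots$. Let $v^0$ be $v_S$ together with the first block, so that~\eqref{eq:hessH} applies to $v^0$. A later block of size $k$ has norm at most $\|v_{S^c}\|_1/\sqrt k$. By Lemma~\ref{lem:unif}(b), adding it changes $H(\hat a+\cdot)-\nabla H(\hat a)\cdot(\cdot)$ by at most
\[
C\gamma\sqrt{K+2k}\;\rho\,(\log N)\,\|v_{S^c}\|_1/\sqrt k\le C\gamma\rho(\log N)^{3/2}\|v_{S^c}\|_1 .
\]
There are $O(\log N)$ blocks. Also $\Lambda(|v|^2-|v^0|^2)\le\Lambda\rho\|v_{S^c}\|_1/\sqrt{k_0}$. These errors sum to $o(\vartheta)\|v_{S^c}\|_1$, which proves~\eqref{eq:growth2}.

\subsection{Weight of the well}

We apply Lemma~\ref{lem:bottle} with $\Phi(a)=|a-\hat a|$. The barrier is of order $N\Lambda\rho^2=rK\log N$, so the entropy must be computed up to $o(K\log N)$. Put $\ell=(N\Lambda)^{-1/2}$ and $S_1=\{\mu:\hat a_\mu\ge r_*/(2\sqrt K)\}$. Then $|S_1|=K-o(K)$ and $K\ell^2=\Lambda/\log N$. Define
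\[
W_\pm=\prod_{\mu\in\cG}\Big(1+\frac{\bar\omega}{N(y_\mu\mp\vartheta)}\Big).
\]
Since $b>3\zeta/4$, we have $\log(W_+/W_-)\le N^{1-b-\zeta/4+o(1)}=o(K)$. Let $\mathcal Z(\cdot)$ denote the integral of $e^{N[f-f(\hat a)]}$ against $\prod_\mu(\delta_0+\bar\omega\,da_\mu)$.

For $\hat a+v\in\cV$, Eqs.~\eqref{eq:kkt}--\eqref{eq:growth2} give
\[
N[f(\hat a+v)-f(\hat a)]\le-crK\log N-c|v|^2/\ell^2-N\sum_{\mu\in\cG}(y_\mu-\vartheta)v_\mu .
\]
Integrate one coordinate at a time. A coordinate in $S_1$ contributes at most $C\bar\omega\ell$, since its atom contributes at most $e^{-c/(K\ell^2)}$. Each of the other $o(K)$ coordinates in $S\cup\cB$ contributes at most $N$. Therefore
\[
\mathcal Z(\cV)\le W_+(\bar\omega\ell)^{|S_1|}\,e^{-crK\log N+o(K\log N)} .
\]

For the lower bound, draw the coordinates of $v$ independently:
\begin{itemize}
\item uniformly in $[-\ell,\ell]$ on $S_1$;
\item uniformly in $[0,1/N]$ on the rest of the support of $\hat a$;
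\item with law proportional to $e^{-N(y_\mu+\vartheta)t}(\delta_0+\bar\omega\,dt)$ on $\cG$;
\item equal to zero elsewhere.
\end{itemize}
Then $\nabla_Sf(\hat a)\cdot v_S=0$. Moreover $\E|v|^2\le C(K\ell^2+\omega)\le C\Lambda/\log N$ and $\E(\hat a\cdot v)^2\le C\ell^2$. By Markov's inequality, with probability at least $1/2$ we have $\hat a+v\in\cU$ and $N(\Lambda|v|^2+\varpi^2)\le C(K+1/\Lambda)\le CK$. The lower bound in~\eqref{eq:growth2} now gives
\[
\mathcal Z(\cU)\ge W_-(\bar\omega\ell)^{|S_1|}\,e^{-o(K\log N)} .
\]
Hence $\pi(\cV)/\pi(\cU)\le e^{-cK\log N}$. Since $\kappa<1-\zeta$ and $\rho=N^{-\zeta/4+o(1)}$, Lemma~\ref{lem:bottle} proves Theorem~\ref{thm:main}(ii). \qed

The trap is a frozen state. Throughout it, the mean spin vector $\tanh(\xi a)$ is within $o(\sqrt N)$ of the fixed vector $\tanh(\xi a^0)$, whose squared norm is $(1-T+o(1))N$.

\section{A fixed bias does not suffice}\label{sec:fixed}

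We finally prove Theorem~\ref{thm:fixed}. The idea is that a small amount of activity on a few patterns can always be spread, at a profit, over many well-chosen ones. We apply Lemma~\ref{lem:bottle} with $\Phi(a)=\|a\|_4$ and $\rho=\varepsilon$, for arbitrarily small $\varepsilon$. Constants below do not depend on $\varepsilon$. Write
\[
\mathcal Z(\cdot)=\sum_s\int_{(\cdot)}e^{s\cdot\xi a}\prod_\mu p(d\tau_\mu).
\]
We have $\mathcal Z(|a|>R)\le e^{CN-cR^2N}$ and $\mathcal Z(\tau\in[0,1]^P)\ge e^{-CN}$. For a large constant $R$, it is therefore enough to compare
\[
\cV'=\cV\cap\{|a|\le R\}\qquad\text{and}\qquad\cU'=\cU\cap\{|a|\le3R\}.
\]

\subsection{Reduction to Gaussian patterns}

On either set, $\log\mathcal Z$ is a convex, $C\sqrt N$-Lipschitz function of $\xi$. It thus concentrates within $o(N)$ of its mean, both for sign entries and for Gaussian entries~\cite{BLM}. Its fourth derivative in the entry $\xi_i^\mu$ is at most $C$ times the Gibbs average of $a_\mu^4$. Changing that entry by at most $2$ changes this average by a bounded factor. The interpolation of Carmona and Hu~\cite{CH}, with error terms summed over $i$ and $\mu$, then shows that the two means differ by at most $CN\sup\|a\|_4^4\le C\varepsilon^4N$. A related reduction is used in Ref.~\cite{Ali}.

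It is thus enough to prove that, for Gaussian patterns, w.h.p.
\begin{equation}\label{eq:gain}
\log\mathcal Z(\cU')-\log\mathcal Z(\cV')\ge c\,\varepsilon^{5/2}N .
\end{equation}

\subsection{Spreading the activity}

For $a\in\cV'$, let $I=\{\mu:a_\mu>N^{-1/8}\}$. Then $|I|\le R^2N^{1/4}$ and $|a_I|\ge\|a_I\|_4\ge\varepsilon/3$. Partition the hidden units into fixed blocks of sizes between $\varepsilon^3N$ and $2\varepsilon^3N$. For each $(s,a)$, some block $J$ has $|a_J|^2+|m_J(s)|^2\le C\varepsilon^3$. Remove the elements of $I$ from this block, and put $B=(I\cup J)^c$. Dropping the term $s\cdot\xi a_J$ and integrating out $a_J$ costs a factor of at most $e^{C\varepsilon^3N}$.

Relax the constraints on $a_B$ to $\|a_B\|_\infty\le N^{-1/8}$. For fixed $s$, the integrand is then a product measure in $a_B$, with inputs $h_\mu=\sqrt Nm_\mu(s)$ satisfying $\sum_\mu h_\mu^2\le CN$. Under this measure $\E\tau_\mu^2\le C(1+h_\mu^2)$, and at least half of the units have $\Prob(\tau_\mu\ge1)\ge c$. At the cost of a factor $2$, we may therefore impose $|a_B|\le R$ and $v_B\cdot a_B\ge c_1$, for a constant $c_1>0$. This step uses the positivity of the hidden units.

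Discretize $a_I$ and $\bar a=v_B\cdot a_B$ with mesh $1/N$. There are $\exp O(N^{1/4}\log N)$ choices of $(I,J,a_I,\bar a)$. For each choice, put $\mathsf g=\xi v_B$ and $a_B^\perp=a_B-(v_B\cdot a_B)v_B$, and define
\[
\Psi(y)=\log\sum_s\int e^{s\cdot(y+\xi a_B^\perp)}\prod_{\mu\in B}p(d\tau_\mu),
\]
where the integral is over the corresponding slice of values of $a_B$. The function $\Psi$ is $\sqrt N$-Lipschitz. It is independent of $\mathsf g$ and of the patterns in $I\cup J$. We have shown that
\begin{equation}\label{eq:upperV}
\log\mathcal Z(\cV')\le\max\left\{\Psi(y)-\tfrac12NT|a_I|^2\right\}+C\varepsilon^3N,\qquad y=\bar a\,\mathsf g+\xi a_I .
\end{equation}

Fix one choice. The probabilistic statements below fail with probability at most $e^{-\sqrt N}$, so they hold for all choices at once. Put $M=(|\theta|+1)/(Tc_1)$, and select
\[
J'=\{\mu\in J:\xi^\mu\cdot\mathsf g\ge M|\mathsf g|\},\qquad j=\sqrt{|J'|/N}\asymp\varepsilon^{3/2}.
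\]
Then $\xi v_{J'}=\mathsf g'+u\sqrt N\,\mathsf g/|\mathsf g|$, where $\mathsf g'$ is standard Gaussian in $\mathsf g^\perp$ and $Mj\le u\le C\varepsilon^{3/2}$. Define $t\in(0,|a_I|)$ by
\[
(\bar a+tu)^2+t^2=\bar a^2+|a_I|^2 .
\]
Then $|a_I|^2-t^2\ge2c_1Mtj$. For small $\varepsilon$ we also have $t\ge|a_I|/2$.

The vector $y'=\bar a\,\mathsf g+t\,\xi v_{J'}$ satisfies $|y'|=|y|+o(\sqrt N)$. Both $y$ and $y'$ have rotation-invariant laws and are independent of $\Psi$. Concentration on the sphere gives $\Psi(y')=\Psi(y)+o(N)$.

Now let $a_B$ range over the same slice. For $\mu\in I\cup J$, let $\tau_\mu$ range over an interval of length $\varepsilon^3$ that starts at the value corresponding to $a=tv_{J'}$. All these configurations belong to $\cU'$, and so
\[
\log\mathcal Z(\cU')\ge\Psi(y')-\tfrac12NTt^2-N|\theta|tj-CN\varepsilon^3\log(1/\varepsilon).
\]
Compare this with~\eqref{eq:upperV} at the maximizing choice. The difference is at least
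\[
Ntj\,(Tc_1M-|\theta|)-CN\varepsilon^3\log(1/\varepsilon)\ge c\,\varepsilon^{5/2}N
\]
for small $\varepsilon$. This proves~\eqref{eq:gain} and Theorem~\ref{thm:fixed}. \qed

\section{Conclusion}

A hidden bias can turn an RBM at extensive load into a memory that recalls without a cue, as proposed in Ref.~\cite{BCDS}, but the bias must grow with the size of the network. For the priors and temperatures of Corollary~1, the critical value is $\sigma\sqrt{(4/3)\log N}$ to leading order. It is set by mixtures of about $N^{1/3}$ atypical patterns. The growth is very slow, since $\sqrt{\log N}\approx3$ at $N=10^4$. This may explain why simulations show what looks like a finite critical bias.

Three questions remain open. First, our recall theorem needs a heavy silent state, so it does not cover truncated Gaussian units with a growing bias. Second, the condition $T\ge2/3$ is used only to exclude mixtures with macroscopic components. We expect the same threshold down to $T\approx0.46$, where mixtures of three patterns become stable~\cite{AGS1}. Third, our traps show that some initial conditions fail. A uniformly random initial condition may avoid them at a smaller bias.

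\appendix

\section{Derivation of the uniform estimates}\label{app:unif}

We prove Lemma~\ref{lem:unif} with two nets, taken over the supports, the vectors and the coefficients. The fine net has mesh $N^{-4}$ and at most $e^{Ck\log N}$ points. Rounding to it changes every observable by $O(N^{-2})$, which is negligible. The coarse net has mesh $(\log N)^{-2}$, and the logarithm of its size is at most $k\log(eP/k)+Ck\log\log N$.

Every observable has bounded subexponential norm. Bernstein's inequality~\cite{Vershynin} and a union bound over the fine net give (a). In (b), the subexponential norm of $F-F'$ is at most $C|a-a'|$. The same argument applies, since $\gamma\sqrt k\le C\sqrt{\log N}$.

In (c), $F$ has bounded subgaussian norm, and the coarse net has at most $e^{2\delta k\log N}$ points. This proves the bound on the coarse net. By (a), (b) and linearity in $v$, rounding costs $o(\gamma\sqrt k)$.

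For (d), we have $\log\E e^{t(F-\E F)}\le t^2\Var(F)/2+C|t|^3$ for small $|t|$. Chernoff's bound gives, for $L=o(N)$,
\begin{equation}\label{eq:chernoff}
\Prob\Big(|\DD F|>\sqrt{2\Var(F)L/N}+C(L/N)^{2/3}\Big)\le2e^{-L}.
\end{equation}
On the coarse net, take $L=(1+o(1))k\log(N/k)$. The difference between a point of the fine net and its coarse approximation has variance $o(1)$, and for these differences take $L=Ck\log N$. In both cases $(L/N)^{2/3}=o(\gamma\sqrt k)$. This proves (d). \qed

\section{From wells to trapping times}\label{app:bottle}

We prove Lemma~\ref{lem:bottle}. Given $s$, the hidden units are independent. Each has law $p_0\delta_0+p_1\nu$, where $\nu$ has a density $\nu(t)\propto e^{-\beta(t-y)^2/2}$ on $t>0$, with $y=\sqrt Nm_\mu-\theta$. The weights satisfy $p_0=p_1\nu(0)/\omega$. For a Lipschitz function $F$,
\[
\Var F=p_1\Var_\nu F+p_0p_1(F(0)-\E_\nu F)^2 .
\]
Strong log-concavity gives $\Var_\nu F\le T\,\E_\nu F'^2$. By the Cauchy--Schwarz inequality,
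\[
(F(0)-\E_\nu F)^2\le\E_\nu F'^2\int_0^\infty\frac{\nu([t,\infty))^2}{\nu(t)}\,dt\le C\Big(1+\frac1{\nu(0)}\Big)\E_\nu F'^2 .
\]
The last step uses $\nu([t,\infty))\le C\nu(t)$ for $t\ge y_+$, and $\nu(t)\ge\nu(0)e^{\beta t^2/2}$ for $0\le t\le y$. Each unit thus satisfies a Poincar\'e inequality with constant $C(1+1/\omega)$, and so does their product.

Let $\psi$ be the function of $\Phi$ that equals $1$ on $\cU$, vanishes for $\Phi>\rho$, and is linear in between. For the stationary chain $a_0,s_0,a_1,s_1,\dots$, the states $a_t$ and $a_{t+1}$ are independent given $s_t$ and have the same conditional law. Hence
\[
\E(\psi(a_t)-\psi(a_{t+1}))^2=2\,\E\Var(\psi\,|\,s)\le N^C\pi(\cV).
\]
By telescoping, the probability that $a_0\in\cU$ and $\Phi(a_t)>\rho$ for some $t\le n+1$ is at most $(n+1)^2N^C\pi(\cV)$. Condition on $a_0\in\cU$, and choose an $s_0$ that does at least as well as the average.

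Finally, suppose that $m_\mu(s_t)>3T\rho$. Since $\sqrt N\rho\ge N^{1/4}$, the next hidden state has $a_\mu>2\rho$, and hence $\Phi>\rho$, with probability at least $1/2$. Applying this at the first such time proves the lemma. \qed

\section{Stability of the retrieval states}\label{app:stable}

We prove Lemma~\ref{lem:stable}. Standard singular value bounds~\cite{Vershynin} and a union bound give two facts w.h.p. First, the Gram matrix of any $k_N+1$ patterns is $N(\mathrm{Id}+o(1))$ in operator norm. Second, every submatrix with at most $2\beta^2\varepsilon N$ rows and $k_N$ columns has norm at most $C\sqrt{N\varepsilon\log(1/\varepsilon)}$.

Let $a\in\cA_\mu$, with the associated sparse vector $v$. The conditional mean of $m$ is $\nabla G(a)$. By Hoeffding's inequality on a net of $e^{o(N)}$ sparse unit vectors, $\|m-\nabla G(a)\|_*\le\varepsilon^2$ with probability at least $1-e^{-cN}$. By the first fact,
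\[
\|\nabla G(a)-m_*e_\mu\|_*\le N^{-1/2}\left|\tanh(\beta m_*\xi^\mu+\xi v)-\tanh(\beta m_*\xi^\mu)\right|+C\varepsilon^2+o(1).
\]
On the sites with $|\xi_i\cdot v|\le\sqrt\varepsilon$, the slope of $\tanh$ is at most $1-m_*^2+C\sqrt\varepsilon$. There are at most $2\beta^2\varepsilon N$ other sites, and the second fact controls them. Hence
\[
\|m-m_*e_\mu\|_*\le\left[\beta(1-m_*^2)+C\sqrt{\varepsilon\log(1/\varepsilon)}\right]\varepsilon .
\]
This is at most $\varepsilon$ for small $\varepsilon$, because $\beta(1-m_*^2)<1$.

Now let $s\in\cR_\mu$. The set $J=\{\nu:m_\nu>\lambda/2\}$ contains $\mu$ and has size at most $C/\lambda^2\le k_N$. Put $\chi_\nu=(\tau_\nu-\sqrt Nm_\nu\mathbf 1_{\nu\in J})_+$. Shifting the conditional density of $\tau_\nu$ by $u$ shows that
\[
\Prob(\chi_\nu>u)\le e^{-\beta\theta u/2-\beta u^2/2}.
\]
So $\E e^{\beta\chi_\nu^2/4}=1+o(1)$ uniformly in $\nu$. By independence, $\beta|\chi|/\sqrt N\le\varepsilon^2/2$ with probability at least $1-e^{-cN}$. With the same probability, $|a_\mu-\beta m_\mu|\le\varepsilon^2/2$. Take $v_\mu=\beta(m_\mu-m_*)$, $v_\nu=\min(a_\nu,\beta m_\nu)$ for $\nu\in J\setminus\{\mu\}$, and $v=0$ outside $J$. This vector shows that $a\in\cA_\mu$. \qed

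\section{Selection of the patterns of a trap}\label{app:select}

We prove Lemma~\ref{lem:select}, starting with a lower bound on $\max_SX_S$. Clip $\varphi$ at a large constant level. The removed part has small variance, so by~\eqref{eq:chernoff} it changes the maximum by an arbitrarily small multiple of $\Lambda$. We may thus treat $\varphi$ as bounded, with variance $\sigma'^2$ close to $\sigma^2$.

The vector $(NX_S)_S$ is a sum of $N$ independent centered vectors with bounded entries. Replace them, one at a time, by Gaussian vectors with the same covariance inside the soft maximum $t^{-1}\log\sum_Se^{tNX_S}$. Each replacement costs $O(t^2)$ in expectation. The expected maximum therefore changes by $O(Nt^2+N\Lambda^2/t)$, which is $o(N\Lambda)$ for $t=\Lambda^{3/4}$.

The Walsh expansion of a symmetric function gives $\Cov(\varphi_S,\varphi_{S'})=\sum_{j\ge1}c_j^2\binom{|S\cap S'|}j$. This is at most $\sigma'^2|S\cap S'|/K$, an inequality found in Ref.~\cite{DKS}. By Slepian's inequality, the expected Gaussian maximum is at least
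\[
\sigma'\sqrt{N/K}\;\E\max_S\sum_{\mu\in S}Z_\mu=(1-o(1))\,\sigma'\sqrt{2NK\log(P/K)},
\]
where the $Z_\mu$ are independent standard normals. By bounded differences, $\max_SNX_S$ fluctuates by $O(\sqrt N)=o(N\Lambda)$. Removing the clipping, w.h.p.\ $\max_SX_S\ge(\sigma\sqrt{2\zeta}-o(1))\Lambda$.

Now put $t=\Lambda\log N$, and draw $S$ with probability proportional to $e^{tNX_S}$. There are $e^{O(N\Lambda^2)}$ sets, so w.h.p.\ $X_S$ is within $\Lambda/\sqrt{\log N}$ of the maximum. This proves (a).

For $I\not\ni\mu$, the probability of drawing $I$ is at most $e^{tNX_I}/\sum_{I'\not\ni\mu}e^{tNX_{I'}}$. These bounds sum to one and do not depend on $\xi^\mu$. Hoeffding's inequality for $\xi^\mu$ proves (b).

For (c), fix $\mu$, and let $I$ now range over sets of size $K-1$ that avoid $\mu$. Because the entries are signs, $NX_{I\cup\{\nu\}}=c_I+\xi^\nu\cdot g_I$ for every $\nu\notin I$, where $c_I$ and $g_I$ depend only on the patterns in $I$. Since $\varphi$ is Lipschitz, $|g_I|\le C\sqrt{N/K}$, and so $t|g_I|\le u:=C(\log N)^{3/2}$.

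Condition on the patterns other than $\xi^\mu$, on the event that they form a matrix of norm at most $C\sqrt N$. For each $I$, some $\nu\notin I\cup\{\mu\}$ then has $|\xi^\nu\cdot g_I|\le C|g_I|$. Each set of size $K$ arises from at most $K$ sets $I$, so the normalizing sum is at least $K^{-1}e^{-Cu}\sum_Ie^{tc_I}$. On the other hand, the Cauchy--Schwarz and Hoeffding inequalities give
\[
\E_{\xi^\mu}\left[e^{t\,\xi^\mu\cdot g_I}\,\mathbf 1\{\xi^\mu\cdot y_{I\cup\{\mu\},\mu}>\sqrt N\log^2N\}\right]\le e^{u^2-(\log N)^4/4}.
\]
The probability that $\mu\in S$ and the bound in (c) fails is therefore at most $Ke^{Cu+u^2-(\log N)^4/4}=o(1/P)$. A union bound over $\mu$ proves (c). \qed

\end{document}
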